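# The Communication Complexity of Federated Low Rank Matrix Completion: A Square-Root Law in the Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits must be exchanged in federated low rank matrix completion (LRMC), where the columns of a partly observed $n\times q$ rank-$r$ matrix are split among $\gamma$ nodes. Existing solutions send order $nr$ numbers per node before any missing entry can be estimated. We show that one sample size, $r\sqrt{\gamma nq}$, decides whether a cost polynomial in $n$ is necessary. A logarithmic factor above it, a requested entry can be estimated with $\mathrm{poly}(r,\gamma,\log q)$ bits. Below it, every protocol needs $n^{1/2-o(1)}$ bits, however many rounds it uses. The lower bound rises to $n^{1-o(1)}$ in two cases: (a) the protocol is differentially private, or (b) $r$ and $\gamma$ are large and the sample size is near the centralized optimum. We also give a private protocol that matches (a) for wide matrices.

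## I. Introduction

Abbasi and Vaswani [1] solve federated LRMC with an algorithm, AltGDmin, in which each node sends $nr$ numbers per iteration. They show that it communicates less than the other known methods. That comparison leaves open how much communication the problem itself requires, and how the answer depends on the sample size, the number of nodes and privacy.

Writing down the whole column span already takes order $nr$ numbers. To separate the cost of learning from the cost of delivering the output, we ask for one entry at a time. A lower bound for this task applies to every federated LRMC algorithm.

### A. Problem Setup and Notation

Let $X^\star\in\mathbb R^{n\times q}$ have rank $r$, with $n\le q$. Each entry is observed independently with probability (w.p.) $p$. The sample size is $nqp$.

*1) Notation.* Write the SVD as $X^\star=U^\star\Sigma^\star V^{\star\top}$ and let $\kappa=\sigma_{\max}/\sigma_{\min}$. We use $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants that may change between uses, and "whp" means w.p. $1-o(1)$.

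*2) Assumptions.*

**Assumption 1.1 (incoherence, as in [1]).** The rows of $U^\star$ have norm at most $\mu\sqrt{r/n}$, and those of $V^\star$ at most $\mu\sqrt{r/q}$.

**Assumption 1.2 (balanced nodes).** The submatrix $X^\star_\ell$ formed by the columns of node $\ell$ satisfies $\|X^\star_\ell\|^2\le2\sigma_{\max}^2/\gamma$.

The second assumption holds whp if columns are assigned to nodes at random and $q/\gamma\ge C\mu^2r\log q$. We put $\lambda:=\mu^2\kappa^2r$ and treat $r,\mu,\kappa,\sigma_{\max},p$ as known.

*3) Federation.* Each of $\gamma$ nodes holds the observed entries of $q/\gamma$ columns. Given a public request $(j,k)$, the nodes exchange bits through a center, for any number of rounds. They may use private coins, and also public coins, which are free and belong to the transcript. The answer $\hat X_{jk}$ is computed from the transcript and the observed entries of column $k$.

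The *cost* of a protocol is the largest total number of bits sent for one request. Run the protocol separately on every request, with the same coins, to get a matrix $\hat X$. The protocol is *$\epsilon$-accurate* if, for every admissible $X^\star$,
$$\|\hat X-X^\star\|_F\le\epsilon\|X^\star\|_F\quad\text{w.p. at least }0.9.$$
It is *$\varepsilon_{\rm dp}$-private* if changing the data of any one column other than $k$ changes the probability of each transcript by a factor of at most $e^{\varepsilon_{\rm dp}}$. This is pure differential privacy with an untrusted center [2].

### B. Related Work

Centralized LRMC [3], [4] is now known to need only order $rq\log q$ samples for bounded $\mu$ [5], [6], and nonconvex methods come within logarithms of this [7]. The distributed methods in [1], [8] exchange full factors. Lower bounds for distributed PCA [9] concern protocols that output a whole subspace.

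Our upper bound uses a known fact: the short side of an unbalanced matrix can be estimated from too few samples to complete the matrix [10], [11].

Single entries can be estimated from products along paths [12]. For a related noisy parity problem, [13] proves an $n^{1/2+c}$ bound on adjacency queries. Query bounds do not imply communication bounds, because one transmitted bit can depend on all of a node's data.

The work closest to our lower bounds concerns streaming Max-Cut, where each player holds a labeled random matching. For one-way protocols, see [14], [15]. For interactive protocols, Fei, Minzer and Wang proved a bound of order $n^{1/3}$ [16], later raised to $\sqrt n$ [17]. We follow their plan, which descends from [18], of splitting each input into an exposed part and a pseudorandom part.

### C. Contributions and Novelty

Table I summarizes the results. To our knowledge, these are the first lower bounds for federated LRMC that hold for arbitrary interactive protocols and do not come from the size of the output.

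| Sample size | Protocols | Bits for one entry |
|---|---|---|
| $\tilde O(qr^2)$ | AltGDmin [1] | $\tilde O(\gamma nr)$ |
| $\ge C(r\sqrt{\gamma nq}+rq)\log q$ | Algorithm 1 | $\mathrm{poly}(r,\gamma,\log q)$ |
| $\le(1-c)\,r\sqrt{\gamma nq}$ | all | $\ge n^{1/2-o(1)}$ |
| $\le(1-c)\,r\sqrt{\gamma nq}$ | all private | $\ge n^{1-o(1)}$ |
| $nr\,\mathrm{polylog}(n)$, with $q=n$ and $r,\gamma$ superpolylogarithmic | all | $\ge n^{1-o(1)}$ |

*Table I. Here $\mu,\kappa,\epsilon$ are constants. The lower bounds assume $r,\gamma,q/n,np\le n^{o(1)}$.*

### D. Organization

Sec. II states the algorithm and the main theorems, and Sec. III discusses them. Sec. IV proves the lower bounds using lemmas that are proved in Sec. V. Sec. VI gives the private upper bound and Sec. VII concludes. The two upper bounds are proved in the appendices.

## II. Algorithm and Guarantees

### A. The Algorithm

Each node compresses its columns to $r$ columns, using only its own data. The compressed matrix has the same column span as $X^\star$ and only $\gamma r$ columns. The center can therefore fetch its rows one at a time.

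By standard sample splitting, the nodes form independent samples $Y^{(1)},\dots,Y^{(7)}$ of $X^\star$. The first six have rate $p_0=p/7$ and the last has rate $p_1=C_1\lambda/(n\epsilon^2)$. Each is filled with zeros and divided by its rate, so that it has mean $X^\star$. Let $N=C_1\gamma^2r^2\lambda^2/\epsilon^2$, where $C_1$ is a large constant.

**Algorithm 1.**

1. Node $\ell$ computes the top $r$ right singular vectors $V_\ell$ of $Y_\ell^{(1)\top}Y_\ell^{(2)}$. Let $V=\mathrm{blockdiag}(V_\ell)$, and let $z_i^{(t)\top}$ be row $i$ of $Y^{(t)}V$. Fetching one such row takes $r$ numbers from each node.
2. The center puts each row index in a set $I$ w.p. $N/n$, and computes $G=\frac nN\sum_{i\in I}z_i^{(3)}z_i^{(4)\top}$. Let $O$ hold the top $r$ right singular vectors of $G$, and let $\Lambda=O^\top GO$.
3. The answer is $\hat X_{jk}=z_j^{(5)\top}O\Lambda^{-1}O^\top\sum_i z_i^{(6)}Y^{(7)}_{ik}$. Only the rows with $Y^{(7)}_{ik}\neq0$ are fetched for the sum.

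### B. Guarantees

**Theorem 2.1 (above the threshold).** Let Assumptions 1.1 and 1.2 hold, let $0<\epsilon<1$ and $n\ge N$, and suppose that
$$nqp\ \ge\ C\big(\lambda\sqrt{\gamma nq}+\kappa^4\lambda q/\epsilon^2\big)\log q .$$
Then Algorithm 1 is $\epsilon$-accurate and has cost $O(\gamma^3r^3\lambda^2\epsilon^{-2}\log^2q)$.

**Theorem 2.2 (below the threshold).** Let $n\to\infty$ with $r,\gamma,q/n,np\le n^{o(1)}$. Suppose that, for a fixed $c>0$,
$$nqp\ \le\ (1-c)\,r\sqrt{\gamma nq}.$$
Consider any protocol that is $\frac12$-accurate for the matrices of rank at most $r$ that satisfy both assumptions with $\mu,\kappa\le2$.

(a) Its cost is at least $n^{1/2-o(1)}$.

(b) If it is $\varepsilon_{\rm dp}$-private with $\varepsilon_{\rm dp}=o(\log n)$, its cost is at least $n^{1-o(1)}$.

(c) Let $q=n$ and $D=\min(np,\sqrt\gamma)$. If $\log D/\log\log n\to\infty$ and $\log(np/r)/\log D\to\zeta\in[0,1)$, its cost is at least $n^{1/(1+\zeta)-o(1)}$.

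## III. Discussion and Proof Main Ideas/Novelty

### A. Discussion

Take $q=n$ and ignore logarithms. With unlimited communication, $nr$ samples suffice. For each node to complete its columns alone, $nr\gamma$ samples are needed. Our theorems show that the polynomial dependence on $n$ disappears at the geometric mean, $nr\sqrt\gamma$. The change is abrupt: the exponent of $n$ drops from at least $1/2$ to $0$.

For constant $\gamma$, the setting of [1] lies above the threshold. There, a single request at constant accuracy costs far less than one AltGDmin iteration. For large $\gamma$, part (b) and the case $\zeta=0$ of part (c) show that AltGDmin's nearly linear dependence on $n$ cannot be avoided, even for one entry.

Privacy has a polynomial price. For a rank-one sign matrix with $np\ge C\log q$, the nodes can grow breadth-first trees from row $j$ and column $k$ until they meet, and multiply the entries along the resulting path. This costs $n^{1/2+o(1)}$ bits, so (a) is tight on these matrices. Part (b) holds for the same matrices.

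We do not know whether the exponent in (c) is tight for $\zeta>0$. Algorithm 1 is not private, and its sample size is polynomial in $1/\epsilon$.

### B. Proof Novelty

1. The pseudorandom part is analyzed in [16] by global hypercontractivity. We condition on the sampling pattern and use only the Bonami inequality, as [14] does for one message. This works for any subcritical pattern, and so reaches the constant $1-c$.
2. Privacy forces the whole input to stay pseudorandom. Nothing needs to be exposed, which removes the $\sqrt n$ barrier and gives (b).
3. Without privacy, the exposed graph contains cycles once the cost exceeds $\sqrt n$. We use an exactly low rank instance with hidden colors, in which a cycle constrains the data only if its colors agree. Lemma 4.3 lets us show that no exposed cycle has this property. This gives (c).

### C. Proof Outline of Theorem 2.2

We compare the true input law $\mathbb P$ with a law $\mathbb Q$ under which the nodes' inputs are independent. Given the transcript, node $\ell$ contributes a factor $f_\ell(g)$ to the likelihood ratio, where $g$ is the vector of hidden row signs. If the transcript does not reveal which rows are connected through that node's columns, then $f_\ell$ is nearly constant (Lemma 4.2). A private transcript cannot reveal this. A general transcript can reveal it for only a few components, and we treat those separately.

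## IV. Proving Theorem 2.2

### A. Definitions

**The hard instance.** The matrix is block diagonal with $m$ independent blocks of equal size. Each node holds an equal share of the columns of each block. We assume divisibility to simplify notation.

Within a block, each row $i$ and each column $k$ gets an independent uniform *label*. A label consists of a color, $c_i$ or $c_k$ in $[R]$, and a sign function, $g_i$ or $t_k$ from $[R]$ to $\{\pm1\}$. Set
$$X^\star_{ik}=g_i(c_k)\,t_k(c_i)=\langle e_{c_i}\otimes g_i,\ t_k\otimes e_{c_k}\rangle .$$
Both vectors have squared norm $R$ and covariance $I/R$. By the matrix Chernoff bound [19], whp the rank is $mR^2$ and both assumptions hold with $\mu,\kappa=1+o(1)$.

- For (a) and (b), take $m=r$ and $R=1$.
- For (c), take $m=\lceil2np/\sqrt\gamma\rceil$ and $R=\lfloor\sqrt{r/m}\rfloor$. The mean degree in a block, $d=np/m$, lies in $[D/4,D]$, and $R=d^{(1-\zeta)/2+o(1)}$.

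We prove the following claim. *A protocol whose cost is below the stated bound by a factor $n^{\Omega(1)}$ predicts the sign of any given in-block entry w.p. at most $1/2+o(1)$.* This suffices. Each wrong sign adds at least 1 to the squared error, so a $\frac12$-accurate protocol gets at most a fraction $0.25+0.1+o(1)$ of these signs wrong in expectation.

Fix the request $(j,k)$. Condition on the public coins and on all data outside the block of the request. From now on, $n$ is the number of rows in that block; this changes exponents by $o(1)$. If each node has $s$ columns in the block, then
$$\alpha:=p^2ns\le1-c,\qquad p\le n^{-1+o(1)}.$$

**Graphs.** A node's *pattern* is the bipartite graph of its observed entries. It is *small* if each component has at most $b$ vertices, where $b$ comes from Lemma 4.1. A list of pairs of distinct rows is *linked* if the pairs can be joined by edge-disjoint paths inside components of at most $b$ vertices. A set is *even* for a partition if it meets every class in an even number of elements.

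Given the colors, the *lift* of a graph replaces each edge $(i,k)$ by an edge between the copies $(i,c_k)$ and $(k,c_i)$. The observed value is the product of the signs of these two copies. Within one lifted component, all rows share a color and all columns share a color. Each lifted component therefore projects injectively to the original graph.

Let $\mathcal V=[n]\times[R]$ be the set of row copies. Suppose that $S\subseteq\mathcal V$ has size $2t$ and is even for the lifted components of a small pattern. An even set of vertices in a connected graph can be paired up by edge-disjoint paths. Hence
$$\text{one of the at most }(2t)^t\text{ pairings of }S\text{ projects to a linked list.}\tag{1}$$

### B. Lemmas for Proving Theorem 2.2

**Lemma 4.1 (one node).** There is $b=n^{o(1)}$ such that the following hold for a Bernoulli($p$) pattern $\omega$ on at most $n$ rows and $s$ columns. Put $\pi_0=2pb$.

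1. $\omega$ is small w.p. at least $1-n^{-3}$.
2. For any $u$ given rows, the probability that $\omega$ is small and each of them shares a column with some other row is at most $\alpha^{u/b}$.
3. Let $a(\omega)\ge0$ have mean 1, and suppose that deleting an edge decreases $a$ by a factor of at most $e^{\varepsilon}$. Then each list of $t$ pairs satisfies $\mathbb E[a;\text{ linked}]\le(e^\varepsilon\pi_0)^t$.

**Lemma 4.2 (nearly constant likelihood).** Fix $\delta\in(0,1)$, let $1\le\beta\le n^{o(1)}$, and let $|\mathcal V|\le\beta n$. For a random $\omega$, let $\mathcal P_\omega$ be a partition of $\mathcal V$. Let
$$a_\omega:\{\pm1\}^{\mathcal V}\to[0,\exp(n^{1-\delta})]$$
be invariant under flipping all signs in any class of $\mathcal P_\omega$. Denote its mean by $\bar a_\omega$, and assume $\mathbb E\bar a_\omega\le1$. Assume also:

- (H0) The classes have size at most $\beta$ whenever $a_\omega\ne0$.
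- (H1) $\mathbb E[\bar a_\omega;\ S\text{ even for }\mathcal P_\omega]\le(\beta t/n)^t$ whenever $|S|=2t$.
- (H2) $\Pr(a_\omega\ne0,\ S\text{ even for }\mathcal P_\omega)\le e^{-|S|/\beta}$ for all $S$.

Let $\mathcal C$ be a fixed partition with $\chi\le n^{1-\delta}$ same-class pairs. Let $\nu$ be uniform on the sign vectors that have prescribed, consistent products within each class of $\mathcal C$. Then, for large $n$, the function $f=\mathbb E_\omega a_\omega$ satisfies
$$\|f-\mathbb E\bar a_\omega\|_{L^2(\nu)}\le n^{-\delta^2/20}.$$

**Lemma 4.3 (counting paths).** In the setting of (c), fix $\psi>0$ with $\psi/(1+\psi)<(1-\zeta)/2$. Whp, every subgraph $H$ of the union of the patterns that has $v$ vertices and cycle rank at most $n^\psi$ satisfies
$$\sum_{\text{paths }P\subseteq H}R^{-|P|}\le v^{2/(1+\psi)}n^{o(1)}.$$
Here $|P|$ counts edges, and the cycle rank is the number of edges outside a spanning forest.

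We will use one consequence of Lemma 4.2 twice. Suppose that $f_1,\dots,f_\gamma$ satisfy the lemma and have means at least $1-1/n$. For nonnegative numbers, $\prod f_\ell\ge1-\sum|f_\ell-1|$. Since $\gamma=n^{o(1)}$,
$$\mathbb E_\nu\prod_\ell f_\ell\ge1-o(1).\tag{2}$$
Each $f_\ell$ is invariant under a global flip, so (2) also holds if the signs in one class are fixed outright. If a likelihood ratio $d\mathbb P/d\mathbb Q$ is at least $1-o(1)$ whp under $\mathbb Q$, then the two laws are within $o(1)$ in total variation.

### C. Proof of Theorem 2.2(b)

Suppose the cost is at most $n^{1-2\delta}$. Let $W_0$ consist of row $j$ and the observed rows of column $k$. Whp, $(j,k)$ is unobserved and $|W_0|=n^{o(1)}$. Condition on the data of column $k$, on its label, and on the labels of $W_0$.

Define $\mathbb Q$ by letting each node generate its other columns from its own fresh uniform row signs. Under $\mathbb Q$, the entry $X^\star_{jk}$ is a fair sign given all the inputs. It therefore suffices to compare the laws of the transcript $\Pi$.

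Given the inputs, the probability of $\Pi$ is a constant at most 1 times $\prod_\ell\phi_\ell$, where $\phi_\ell\in[0,1]$ depends only on the input of node $\ell$. Privacy bounds the effect of one column on $\phi_\ell$ by the factor $e^{\varepsilon_{\rm dp}}$. For node $\ell$, with column $k$ left out of its pattern $\omega$, define
$$a_\omega(g)=\mathbf 1\{\omega\text{ small}\}\,\frac{\mathbb E[\phi_\ell\mid\omega,g]}{\mathbb E_{\mathbb Q}\phi_\ell},\qquad f_\ell=\mathbb E_\omega a_\omega .$$
Then $\mathbb P(\Pi)/\mathbb Q(\Pi)\ge\mathbb E_\nu\prod_\ell f_\ell$, where $\nu$ fixes the signs on $W_0$.

We check the hypotheses of Lemma 4.2, with $\mathcal P_\omega$ given by the components of $\omega$.

- Flipping all row and column signs in a component leaves the data unchanged. This gives the invariance.
- We have $a_\omega\le1/\mathbb Q(\Pi)$. By counting transcripts, this is at most $\exp(n^{1-\delta})$ whp under $\mathbb Q$.
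- Smallness gives (H0), and Lemma 4.1(2) gives (H2).
- Lemma 4.1(3) and (1) give (H1), since $e^{\varepsilon_{\rm dp}}\pi_0\le n^{-1+o(1)}$.

Finally, $\mathbb E\bar a_\omega=\mathbb Q(\omega\text{ small}\mid\Pi)$. By Lemma 4.1(1) and Markov's inequality, whp this is at least $1-1/n$ for every node. Now (2) proves the claim. ∎

### D. Proof of Theorem 2.2(a) and (c)

Let $\theta=1/2$ for (a) and $\theta=1/(1+\zeta)$ for (c). Suppose the cost is at most $n^{\theta-4\delta}$ for a small fixed $\delta>0$, and put $K=n^{\theta-3\delta}$. Fix all coins, make every bit public, and append the predicted sign as a last bit.

We refine the protocol by making nodes *expose* components of their patterns. Exposing a component means publishing its edges and their values. The rest of a node's input is *hidden*. Let $W$ be the growing set consisting of row $j$ and all exposed rows.

**Step 0: the null law.** Each node exposes every component that contains a cycle or contains column $k$. Let $W_0$ be the resulting set $W$. A node has at most $\sum_t\alpha^t=O(1)$ cycles in expectation. So whp $|W_0|=n^{o(1)}$ and, by symmetry, row $j$ is not exposed.

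At any time, let $\mu_\ell$ be the law of a Bernoulli($p$) pattern with independent fair values, on the rows and columns that node $\ell$ has not exposed. Let $A_\ell$ initially be the event that this pattern is a small forest in which no two rows of $W_0$ are linked.

By Harris's inequality, the pattern is a forest w.p. at least $\exp(-2\sum_t\alpha^t)\ge c$. By Lemma 4.1, the other two conditions fail w.p. at most $n^{-1+o(1)}$. Thus $\mu_\ell(A_\ell)\ge c$, and whp every hidden input lies in its $A_\ell$. Condition on these events, on the exposed data, and on the labels of $W_0$ and of column $k$.

Define $\mathbb Q$ by replacing all hidden values by independent fair signs. This does not change the law of the patterns. Under $\mathbb Q$, the protocol predicts $X^\star_{jk}$ w.p. $1/2$.

As the protocol runs, let $A_\ell$ be the set of hidden inputs consistent with everything published. Under $\mathbb Q$, the hidden inputs stay conditionally independent, with laws $\mu_\ell(\cdot\mid A_\ell)$. Steps 1–3 work under $\mathbb Q$.

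**Step 1: refinement.** To *test* a list of pairs, a node announces whether the list is linked in its hidden pattern. If it is, the node exposes the components that contain these rows.

A node is *clean* if, for all $t$, each list of $t$ pairs is linked with conditional probability at most $(e^2\pi_0)^t$. To *clean itself*, the node tests violating lists until none remains. This terminates, because each test exposes a component or shrinks $A_\ell$. To *refresh*, a node tests every pair in $W$ that it has not yet tested, and then cleans itself.

All nodes clean themselves at the start, each refreshing first if $W$ has already grown. A node also cleans itself after each bit that it sends. Before the next bit, nodes refresh in turn until no untested pair remains. We stop with failure if $|W|>K$.

This schedule has two properties.

- A component exposed during cleaning contains at most one row that was already in $W$.
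- At the start of a refresh, each list of $t$ pairs is linked with conditional probability at most $(C\pi_0)^t$. Indeed, either the node is clean, or it has not yet acted and $\mu_\ell(A_\ell)\ge c$.

Define the potential
$$\Phi=\sum_\ell\log\frac1{\mu_\ell(A_\ell)}+\#\{\text{components exposed after Step 0}\}.$$
Sending a bit raises $\Phi$ by at most $\log2$ in expectation.

Consider a test of $t$ pairs that succeeds with conditional probability $\pi$. A successful outcome $o$, with conditional probability $\pi_o$, changes the node's term in $\Phi$ by $\log(\mu_\ell(o)/\pi_o)$. Lemma 4.1(3) gives $\sum_o\mu_\ell(o)\le\pi_0^t$. The unsuccessful outcome contributes $-(1-\pi)\log(1-\pi)\le\pi$ to the expected change. By the log-sum inequality,
$$\mathbb E[\text{change in }\Phi]\le\pi\big(t+1+\log(\pi_0^t/\pi)\big).$$
This is at most 0 for a cleaning test, and at most $e\pi_0$ for a test of one pair. Refreshes test at most $\gamma K^2$ pairs. Hence, at the end,
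$$\mathbb E\Phi\le C\gamma+n^{\theta-4\delta}+e\pi_0\gamma K^2\le Kn^{-\delta+o(1)}.$$
Since $|W|\le|W_0|+b\Phi$, whp there is no failure and every $\mu_\ell(A_\ell)$ is at least $\exp(-n^{1-\delta})$.

**Step 2: few pairs are connected in the lift.** Let $H$ be the union of the components exposed after Step 0. Now draw the colors on which we have not conditioned. Under $\mathbb Q$, they are independent of the whole process.

Let $\tilde H$ be the lift of $H$, with all copies of the rows of $W_0$ merged into one vertex. Its components define a partition $\mathcal C$ of $\mathcal V$. We claim that whp $\mathcal C$ has $\chi\le n^{1-\delta}$ same-class pairs. For (a) this is immediate, since $\chi\le K^2$.

For (c), put $\psi=2\theta-1-2\delta$. This satisfies the condition of Lemma 4.3. Cleaning does not raise the cycle rank of $H$, and a successful pair test raises it by at most $b$. By the second property of the schedule, the expected cycle rank is at most
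$$Cb\gamma K^2\pi_0=o(n^\psi).$$
Also, $H$ has at most $bK=n^{(1+\psi)/2-2\delta+o(1)}$ vertices. So whp Lemma 4.3 gives $\sum_PR^{-|P|}\le n^{1-2\delta+o(1)}$.

A path $P$ with no interior vertex in $W_0$ lifts to a path w.p. at most $R^{3-|P|}$, since its interior rows must share a color and so must its interior columns. The expected number of pairs joined by such lifted paths is therefore at most $n^{1-2\delta+o(1)}$. The merged vertex has degree $n^{o(1)}$, so deleting it splits its component into $n^{o(1)}$ pieces. By Cauchy–Schwarz, restoring it costs only a factor $n^{o(1)}$ in this bound. Markov's inequality proves the claim.

**Step 3: whp $\tilde H$ is a forest.** Condition on the colors. Cleaning creates no cycle, so consider the start of a refresh of node $\ell$, at a time when $\tilde H$ is a forest and $\chi\le n^{1-\delta}$. Call a row *new* if it entered $W$ after this node last acted. Let $\chi'$ count the same-class pairs that involve a copy of a new row.

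Suppose the refresh creates a cycle. Take the edges of this cycle that were hidden at the start of the refresh, and let $S$ be the set of copies that have odd degree in them. Then:

- $S$ is a nonempty subset of $\mathcal V$, because the hidden pattern is a forest and its columns do not occur in $H$.
- $S$ is even for $\mathcal C$, and also for the node's lifted hidden components.
- $S$ contains a copy of a new row, because no two older rows of $W$ are linked.

At most $\chi'\chi^{t-1}/(t-1)!$ sets of size $2t$ are even for $\mathcal C$ and contain such a copy. By (1), the conditional probability of a cycle is at most
$$\sum_{t\ge1}\frac{\chi'\chi^{t-1}}{(t-1)!}(Ct\pi_0)^t\le C\pi_0\chi'.$$
Over all refreshes of one node, each pair is counted in $\chi'$ at most twice. The total probability is thus at most $C\gamma\pi_0n^{1-\delta}=o(1)$.

**Step 4: the likelihood ratio.** Fix colors and a refined transcript for which the conclusions of Steps 1–3 hold. Since $\tilde H$ is a forest, the values on $H$ are independent fair signs under $\mathbb P$, as they are under $\mathbb Q$. Given these values, the row signs have a law $\nu$ as in Lemma 4.2, with one class fixed.

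For a hidden pattern $\omega$ of node $\ell$, let
$$a_\omega(g)=\frac{\mathbb P(A_\ell\mid\omega,g,\text{colors})}{\mu_\ell(A_\ell)},\qquad f_\ell=\mathbb E_\omega a_\omega .$$
Different columns are independent given $g$ and the colors. Therefore the likelihood ratio of the colors and the refined transcript equals $\mathbb E_\nu\prod_\ell f_\ell$.

The set $A_\ell$ contains only forests, and on a forest a uniform $g$ produces fair values. So $\bar a_\omega$ is the density of the pattern under $\mu_\ell(\cdot\mid A_\ell)$, and $\mathbb E\bar a_\omega=1$.

Take $\mathcal P_\omega$ to be given by the lifted components. The invariance holds as in Sec. IV-C, and Step 1 bounds $a_\omega$. Smallness gives (H0). Cleanliness and (1) give (H1). Lemma 4.1(2) gives (H2), since $S$ covers at least $|S|/R$ rows. By (2), the transcript laws are within $o(1)$ in total variation. ∎

## V. Proofs of the Lemmas

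### A. Proof of Lemma 4.1

1) By Chernoff's bound, all degrees are at most some $\Delta=n^{o(1)}$, except w.p. $n^{-4}$. Explore a component one row at a time. The number of new rows found through each row has conditional mean at most $\alpha$, and we may cap it at $\Delta^2$. If the component has more than $u=\lceil\Delta^4\log^2n\rceil$ rows, the first $u$ of these numbers sum to at least $u$. By Azuma's inequality, this has probability at most $\exp(-c\log^2n)$. Take a union bound over starting rows, and let $b=(\Delta+1)u$.

2) Repeatedly take an unexplored row from the given set and explore its component. Each such row shares a column with another row with conditional probability at most $\alpha$. The event requires the first $\lceil u/b\rceil$ of them to do so.

3) Let the pairs be $(u_i,v_i)$. For each pattern in which they are linked, choose the paths, and delete from path $i$ its edge at $v_i$. The original pattern has at most $(2pe^\varepsilon)^t$ times the $a$-weighted probability of the new one.

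The paths are edge-disjoint, so the column of the $i$-th deleted edge is still in the component of $u_i$. That component has at most $b$ vertices. Hence each new pattern has at most $b^t$ preimages. ∎

### B. Proof of Lemma 4.2

We use the Bonami inequality [20]: for a function $h$ on the Boolean cube and $0<\rho\le1$,
$$\sum_T\rho^{|T|}\hat h(T)^2\le\|h\|_{1+\rho}^2.$$
By invariance, $\hat a_\omega(S)=0$ unless $S$ is even for $\mathcal P_\omega$. Let $f^{(t)}$ be the part of $f$ of Fourier degree $2t$. Put $B_t=(\beta t/n)^t$ and $J=2\beta n^{1-\delta}$. For $|S|=2t$, (H1) and Cauchy–Schwarz give
$$|\hat f(S)|\le B_t,\qquad\hat f(S)^2\le B_t\,\mathbb E\big[\hat a_\omega(S)^2/\bar a_\omega\big],\tag{3}$$
with $0/0=0$.

*Low degrees under the uniform law.* Let $1\le t\le J$, and fix $\omega$ with $a_\omega\neq0$. Choose a uniformly random maximum matching inside each class. Each even set of size $2t$ is a union of $t$ matched pairs w.p. at least $\beta^{-t}$.

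The products of the signs over the matched pairs are independent and fair. Let $h$ be the conditional expectation of $a_\omega$ given these products. Then $0\le h\le e^J$, and $h$ has mean $\bar a_\omega$. Apply the Bonami inequality to $h$ with $\rho=t/J$, and average over the matching:
$$\sum_{|S|=2t}\hat a_\omega(S)^2\le(e^2\beta J/t)^t\,\bar a_\omega^{2/(1+\rho)}.$$
By (3) and Jensen's inequality,
$$\|f^{(t)}\|_2^2\le(e^2\beta^2J/n)^t\le n^{-\delta t/2}.\tag{4}$$

*Low degrees under $\nu$.* Only the characters of sets that are even for $\mathcal C$ have nonzero mean under $\nu$. Hence
$$\mathbb E_\nu(f^{(t)})^2\le\sum_{T\text{ even for }\mathcal C}\ \ \sum_{S:\,|S|=|S\triangle T|=2t}|\hat f(S)\hat f(S\triangle T)|.$$
There are at most $\chi^i/i!$ such sets $T$ of size $2i$, and only $i\le2t$ can contribute.

If $i\le\delta t/4$, bound the inner sum by (4). The sets of size $2i$ then contribute at most $n^{-\delta t/4}$.

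If $i>\delta t/4$, use the fact that $S$ has exactly $i$ elements in $T$. By (3), the contribution is at most
$$\frac{\chi^i}{i!}\,4^i\,\frac{(\beta n)^{2t-i}}{(2t-i)!}\,B_t^2\le(4e\beta^2)^{2t}(\chi/n)^i\le n^{(-\delta^2/4+o(1))t}.$$
Summing over $i$ gives $\|f^{(t)}\|_{L^2(\nu)}\le n^{-\delta^2t/10}$.

*High degrees.* For $|S|>2J$, (H2) and Cauchy–Schwarz give $\hat f(S)^2\le e^{-2J/\beta}\,\mathbb E\hat a_\omega(S)^2$. By Parseval, these terms sum to at most $\exp(-3n^{1-\delta})$. The density of $\nu$ is at most $2^\chi$, so this part of $f$ has $L^2(\nu)$ norm at most $\exp(-n^{1-\delta})$. The triangle inequality finishes the proof. ∎

### C. Proof of Lemma 4.3

*Sparsity.* Whp all degrees are at most $\Delta=2d$. Let $L=\lfloor(1-\psi)\log n/\log(4d)\rfloor-2$, which tends to infinity. The expected number of subgraphs with $y$ vertices and $y+x$ edges is at most
$$\binom{2n}{y}\binom{\lfloor y^2/4\rfloor}{y+x}(d/n)^{y+x}\le(4d)^y(yd/n)^x.$$
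For $1\le x\le n^\psi$ and $y<Lx$, this is at most $(L/d)^x$. These terms sum to $o(1)$. So whp, for every $H$ as in the lemma, each subgraph of $H$ has at most $1+1/L$ times as many edges as vertices.

*Heights.* Let $B=8L^2$. We remove the vertices of $H$ in stages. If the current graph has a vertex of degree at most 1, remove that vertex. Otherwise perform a *closure stage*, in the spirit of [21]:

- Start with the set $T_0$ of vertices whose current degree exceeds $B$, and let $T=T_0$.
- While the current graph has a path outside $T$, with fewer than $L$ vertices, whose ends are joined to $T$ by two distinct edges, add that path to $T$.
- Remove all vertices outside $T$.

After $x$ additions, sparsity gives $L(x-|T_0|)\le|T_0|+x(L-1)$. Hence $|T|\le L^2|T_0|$. The mean degree is at most 4, so a closure stage removes at least half of the current vertices. At the first closure stage all degrees are at least 2, which forces $|T_0|\le2n^\psi$. So at most $2L^2n^\psi$ vertices survive that stage.

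Call a vertex *higher* if it is removed at an earlier stage. Each vertex has at most $B$ neighbors that are not higher than it. The steps of a path are now up, level or down. A *peak* is a maximal run of vertices of equal height that is entered by an up step and left by a down step.

A peak must be removed at a closure stage, so it contains at least $L-1$ level steps. The edge entering it has at most $2L^2n^\psi\Delta=:\Delta^w$ possible values. Put
$$\vartheta=\frac{w}{L-1+2w}=\frac\psi{1+\psi}+o(1).$$
Since $B=d^{o(1)}$, the condition on $\psi$ gives $6B\Delta^\vartheta\le R$.

*Counting.* Split each directed path into a prefix with no up step, a middle part, and a suffix with no down step. We can do this so that the middle is empty, or starts with an up step and ends with a down step.

Fix the sequence of step types of a middle part. Say it has length $t$, with $u$ up steps, $u'$ down steps and $x$ peaks. Consider the matrix that counts such paths between each pair of endpoints. Its row sums are at most $B^t\Delta^u$, and its column sums are at most $B^t\Delta^{u'}$. Its entries sum to at most $B^t\Delta^{wx}$, because every vertex of the path can be reached from the start of a peak without going up. Since $u+u'+(L-1)x\le t$, its operator norm is at most
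$$B^t\Delta^{\min\{(u+u')/2,\ wx\}}\le(B\Delta^\vartheta)^t.$$
Sum over $t$ and the $3^t$ type sequences, with weights $R^{-t}$. The resulting matrix has norm at most 2.

Let $\tau_t$ be the vector that counts prefixes of length $t$ by their last vertex. Then $\|\tau_t\|_1\le vB^t$ and $\|\tau_t\|_\infty\le\min(\Delta^t,vB^t)$. Since $\vartheta\le1/2$, this gives $\|\tau_t\|_2\le v^{1-\vartheta}(B\Delta^\vartheta)^t$. Hence $\|\sum_tR^{-t}\tau_t\|_2\le2v^{1-\vartheta}$. Reversed suffixes obey the same bound. The sum over all paths is therefore at most $8v^{2-2\vartheta}$. ∎

## VI. Guarantee for Private LRMC

The next result shows that Theorem 2.2(b) is tight when there are enough columns. The protocol is a federated variant of the noisy power method of Hardt and Price [22]. See [23] for private LRMC with a trusted center.

**Theorem 6.1.** Let Assumption 1.1 hold, and let $0<\epsilon,\varepsilon_{\rm dp}\le1/2$. Suppose that
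$$np\ge C\lambda\epsilon^{-2}\log^2q,\qquad q\ge\frac{n\sqrt\gamma}{\varepsilon_{\rm dp}}\Big(\frac{\mu\kappa r\log q}{\epsilon}\Big)^{C}.$$
Then there is an $\varepsilon_{\rm dp}$-private, $\epsilon$-accurate protocol of cost $O(\gamma nr\log^2q)$. One transcript serves all requests.

For example, fix $r,\epsilon,\varepsilon_{\rm dp}$. Take $np=\log^3n$, $q=n\log^An$ and $\gamma=\log^{A+7}n$, for a large constant $A$. Theorems 2.2(b) and 6.1 both apply, so the private communication complexity is $n^{1+o(1)}$. In this regime, one entry costs as much as the whole matrix, up to a factor $n^{o(1)}$.

## VII. Conclusions

We located the sample size, $r\sqrt{\gamma nq}$, at which the communication needed for federated LRMC stops growing polynomially with $n$. Below it, the nearly linear cost of AltGDmin is necessary for private protocols. For large $r$ and $\gamma$, it is necessary for all protocols near the optimal sample size. The exact non-private exponent at intermediate sample sizes remains open, as does the extension to approximate differential privacy.

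## Appendix A: Proof of Theorem 2.1

Scale so that $\sigma_{\min}=1$; then $\|X^\star\|_F^2\ge r$. The assumptions give these bounds:

- Rows of $X^\star$ have squared norm at most $\lambda/n$, and columns at most $\lambda/q$.
- Squared entries are at most $\lambda^2/(nq)$.
- Rows of $X^\star_\ell$ have squared norm at most $2\lambda/(n\gamma)$.

We use one fact twice. Suppose that $A$ has rank at most $r$, that $\|F-A^\top A\|\le\eta$, and that $P$ projects onto the top $r$ right singular vectors of $F$. Since $\sigma_{r+1}(F)\le\eta$,
$$\|A(I-P)\|^2\le\|A^\top A(I-P)\|\le2\eta.\tag{5}$$

*Local compression.* Write $Y_\ell^{(1)\top}Y_\ell^{(2)}=\sum_iy_iy_i'^\top$, a sum of independent matrices with total mean $X_\ell^{\star\top}X^\star_\ell$. By the scalar Bernstein inequality, except w.p. $q^{-10}$,
$$\|y_i\|^2\le C\Big(\frac\lambda{n\gamma p_0}+\frac{\lambda^2\log q}{nqp_0^2}\Big)\le\frac c{\gamma\log q}.$$
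The same holds for $y_i'$. Truncating at this level changes the mean of the sum by $O(q^{-4})$. Both matrix variances are at most
$$\frac{2\lambda}{n\gamma p_0}\Big(\frac{2\kappa^2}\gamma+\frac\lambda{qp_0}\Big)\le\frac c{\gamma^2\log q}.$$
By the matrix Bernstein inequality [19], w.p. at least $0.99$ the sum is within $1/(4\gamma)$ of its mean at every node. Summing (5) over the nodes gives $\sigma_r^2(X^\star V)\ge1/2$.

*Alignment.* Condition on $V$. Since $\|V\|_F^2=\gamma r$ and $qp_0\ge\lambda$, we have $\mathbb E\|z_i^{(t)}\|^2\le2\gamma r\lambda/n$ for $t=3,4$. Hence
$$\mathbb E\|G-V^\top X^{\star\top}X^\star V\|_F^2\le4\gamma^2r^2\lambda^2/N.$$
So this difference has norm at most $\epsilon/100$ w.p. at least $0.99$. Write $X^\star VO=U^\star M$. By (5), $\sigma_r^2(M)\ge0.48$. Also $\|\Lambda-M^\top M\|\le\epsilon/100$. Therefore $\|\Lambda^{-1}\|\le3$, and
$$\bar K:=U^\star M\Lambda^{-1}M^\top U^{\star\top}\quad\text{satisfies}\quad\|\bar K-U^\star U^{\star\top}\|\le\epsilon/40.$$

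*The answer.* Condition also on $G$. For $t=5,6$, write $Y^{(t)}VO=U^\star M+E_t$. The matrices $E_t$ are independent and centered, and $\mathbb EE_t^\top E_t\preceq\tau I$ with $\tau=\lambda/(qp_0)$.

The output is $\hat X=KY^{(7)}$, where $K=(U^\star M+E_5)\Lambda^{-1}(U^\star M+E_6)^\top$. Expanding the squares gives
$$\mathbb E\|K-\bar K\|_F^2\le9r(2\kappa^2\tau+\tau^2),\qquad\mathbb E\|K(Y^{(7)}-X^\star)\|_F^2\le\frac\lambda{np_1}\mathbb E\|K\|_F^2.$$
Thus $\mathbb E\|\hat X-\bar KX^\star\|_F^2\le c\epsilon^2r$, where $c$ is as small as we wish. Markov's inequality gives the accuracy.

W.p. at least $0.98$, every request fetches $O(N+\log q)$ rows; we abort otherwise. Each row has $\gamma r$ numbers. All quantities are polynomially bounded in $q$, so rounding each number to $O(\log q)$ bits adds negligible error. ∎

## Appendix B: Proof of Theorem 6.1

Scale so that the entry bound $\mu^2r\sigma_{\max}/\sqrt{nq}$ equals 1, and clip all inputs to $[-1,1]$. Let $T=\lceil C\log q\rceil$, and split the data into $2T+1$ independent samples.

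*Protocol.* The center starts from the span of an $n\times r$ Gaussian matrix. Each of $T$ rounds proceeds as follows.

1. The center broadcasts a basis $Z$ of the current span that has entries in $[-2,2]$ and contains $I_r$ as a submatrix. Such a basis is an approximate barycentric spanner [24].
2. Each column $k$ picks a uniform observed row from each of two fresh samples, say $i$ and $i'$. It forms $X^\star_{ik}X^\star_{i'k}\,e_ie_{i'}^\top Z$, or zero if a sample is empty.
3. Each node sums these matrices, adds independent Laplace noise of scale $4rT/\varepsilon_{\rm dp}$ to every entry, and sends the result. The span of the total is the next span.

Finally, each column projects its last sample, divided by its rate, onto the final span.

One column changes a node's sum by at most $4r$ in entrywise $\ell_1$ norm. Privacy follows by composition. Rounding to $O(\log q)$ bits is post-processing, and adds negligible error.

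*One round.* W.p. at least $0.99$ no sample is empty, so we may treat $i$ and $i'$ as independent and uniform. Put
$$\bar U=\sqrt n\,U^\star,\qquad D_0=\Sigma^{\star2}/\sigma_{\max}^2,\qquad F=\bar U^\top Z/n.$$
After division by $q/(n\mu^4r^2)$, the total equals $Z^+=\bar UD_0F+E$, with $E$ centered.

Let $\sigma=\sqrt{q/n}+rT\sqrt\gamma/\varepsilon_{\rm dp}$. Before the division, Bernstein's inequality bounds each entry of $E$ by $C\sigma\log q$, and each entry of $\bar U^\top E$ has variance at most $Cn\sigma^2$. By the assumption on $q$, w.p. at least $0.99$, all rounds satisfy
$$\max_{i,l}|E_{il}|\le\eta,\qquad\|\bar U^\top E\|/n\le\eta/\sqrt n.$$
Here $\eta=(\mu\kappa r\log q/\epsilon)^{-C'}$, and $C'$ is as large as we wish.

*Convergence.* Let $\rho=\min_{v\ne0}\|Fv\|/\|Zv\|_\infty$, which depends only on the span of $Z$. Standard Gaussian bounds give $\rho\ge c/(r\sqrt{n\log q})$ at the start, w.p. at least $0.99$.

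If $\|Zv\|_\infty=1$, then $\|v\|_\infty\le1$ and $y:=\|D_0Fv\|\ge\rho/\kappa^2$. Hence
$$\frac{\|\bar U^\top Z^+v\|/n}{\|Z^+v\|_\infty}\ge\frac{y-r\eta/\sqrt n}{\mu\sqrt r\,y+r\eta}\ge\min\Big(\frac1{4\mu\sqrt r},\,2\rho\Big).$$
In the last round, therefore, $\|F^{-1}\|\le4\mu r$. This gives $\|Z^+(D_0F)^{-1}-\bar U\|_F\le\epsilon\sqrt n/10$. So the final projector $P$ satisfies $\|(I-P)X^\star\|_F\le\epsilon\|X^\star\|_F/10$.

As in Appendix A, the last sample adds expected squared error at most $CT\lambda\|X^\star\|_F^2/(np)$. Markov's inequality finishes the proof. ∎
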